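# Symmetric Algorithms for Linear Programming Need Nearly $n^{1/3}$ Sequential Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs in $n$ variables with a perfectly centered starting point, and deterministic parallel algorithms that treat all variables alike and all constraints alike (symmetric circuits). We show that every such algorithm of polynomial size needs $n^{1/3}/(\log n)^{O(1)}$ sequential steps in the worst case to halve the duality gap. The algorithm may read the whole matrix and need not follow any path. Thus no interior-point method whose iterations are symmetric computations of polynomial size and polylogarithmic depth can guarantee $L$ bits of accuracy in the $O(n^{1/4}L)$ iterations anticipated by Mizuno, Todd and Ye. For symmetric methods that use only scaled projections and leverage scores, we show that halving the gap takes order $\sqrt n$ rounds in the worst case.

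## 1. Introduction

This paper asks how few iterations an interior-point method can be guaranteed to take. For a problem with $n$ nonnegative variables and a centered starting point, Mizuno, Todd and Ye [19] proved that their predictor-corrector algorithm divides the duality gap by $2^L$ in $O(\sqrt n\,L)$ iterations. They also showed that $O(n^{1/4}L)$ iterations are to be anticipated if the scaled null space of the constraint matrix behaves like a random subspace at each iteration.

One would like to turn this anticipation into a guarantee by doing more work per iteration. The extra work might consist of corrections of higher order [18], many factorizations in parallel, weights computed from leverage scores [17], or a device not yet invented. We show that this is impossible for every deterministic method whose iterations are symmetric parallel computations.

Our model is the symmetric circuit [3, 9]. It reads every entry of the matrix, and its gates compute arbitrary functions of the multisets of their inputs. The only structural restriction is that renumbering the rows or columns of the matrix must merely rearrange the gates. We prove that a symmetric circuit with $N$ gates needs depth
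$$\Omega\big(n^{1/3}L^{2/3}/\log^{10}(nN)\big)$$
to gain $L$ bits of accuracy, provided that $L$ is at most a small constant times $n/\log^{24}(nN)$. The bound applies even if the circuit only estimates the optimal value. Throughout, $L$ counts bits of accuracy relative to the initial gap and is not the length of the input.

Earlier lower bounds on iterations restrict the directions or the trajectory. Todd and Ye [21] proved that a class of long-step primal-dual methods needs $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor; see Vladu [22] for a recent discussion. Deza, Nematollahi and Terlaky [10] obtained nearly $\sqrt n$ iterations for methods that stay close to the central path. The exponential bounds of Allamigeon et al. [1, 2] concern path-following on data of exponential length.

We make no assumption on the iterates, and count sequential steps instead. Counting only factorizations would not do, because Jiang, Kyng and Zöcklein [16] need just logarithmically many, each followed by a long sequential loop. In parallel complexity, linear programming is P-complete [12], and Mulmuley [20] has proved lower bounds for exact solution in a model without bit operations. Symmetric circuits of polynomial size can solve linear programs, by [3, 4], so the question here is their depth.

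The proof uses parity constraints in the manner of Cai, Fürer and Immerman [7]. Such constraints were used to bound numbers of rounds by Fürer [14] and by Berkholz and Nordström [6]. We also borrow the treatment of small sets of equations from proof complexity [5, 15], and the supports of gates from [3, 9]. The link between nonexpansive circuits and interior-point methods appears in Feder, Megiddo and Plotkin [13]. The new ingredient is a system of linear inequalities that passes a signal through a layer of parity constraints while losing only a tiny fraction of it. This keeps the optimal values of two hard-to-distinguish problems a constant fraction of the initial gap apart.

Our results do not cover algorithms that exploit the numbering of the variables or distinguish them by random choices. A similar bound for unrestricted Boolean circuits would separate P from NC. For general symmetric circuits we also leave open the gap between the exponents $1/3$ and $1/2$. The constants in that case are very large, and we have not tried to improve them.

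Section 2 defines symmetric algorithms. Section 3 builds two linear programs from a layered network. Section 4 shows that, for a random network, shallow symmetric circuits cannot tell the two apart. Section 5 uses an explicit network to obtain a sharp bound on halving the gap for methods based on projections.

## 2. A generic symmetric algorithm

Let $A$ be an $m\times n$ matrix of full row rank, let $e$ be the vector of ones, and put $b=Ae$. We study
$$
(P)\quad \min\{e^Tx: Ax=b,\ x\ge0\},\qquad\qquad
(D)\quad \max\{b^Ty: A^Ty+s=e,\ s\ge0\}.
$$
The pair $x=s=e$, $y=0$ is perfectly centered and has gap $n$. Every problem with a known perfectly centered pair takes this form after a scaling and a shift of $y$.

Write $\mathrm{val}(A)$ for the common optimal value. An *$L$-bit estimate* is a number within $2^{-L-1}n$ of $\mathrm{val}(A)$. A feasible pair with gap at most $2^{-L}n$ provides one, namely the midpoint of $e^Tx$ and $b^Ty=n-e^Ts$.

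A *circuit* is a finite directed acyclic graph whose vertices are called gates. For each pair $(i,j)$ there is an input gate with value $A_{ij}$. Every other gate applies its own function to the multiset of values of its predecessors. The functions are arbitrary and the values may lie in any set. In particular, values can be tagged and collected into tuples, so operations such as division are available. One gate is the output. The *size* is the number of gates. The *depth* of a gate is the length of a longest path ending there, and the depth of the circuit is the largest depth of a gate.

The circuit is *symmetric* if the group of pairs $(\pi,\pi')$ of row and column permutations acts on its gates so that:

* edges and gate functions are preserved;
* the input gate $(i,j)$ is sent to $(\pi i,\pi'j)$;
* the output gate is fixed.

To see what such circuits can do, call a family of gates an *array* if it is indexed by tuples of row and column indices and the group acts by permuting these indices. Thus the input is an array, and a scalar is an array with no indices.

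**Proposition 1.** Each of the following can be computed symmetrically from given scalars, vectors and matrices, with polynomially many additional gates and additional depth $O(\log n)$:

(a) any function applied entrywise to a fixed number of arrays of the same shape, with scalars as parameters;

(b) any function of the multiset of entries of an array;

(c) transposes, diagonals, diagonal matrices and matrix products;

(d) $\psi(B)$, where $\psi$ is any real function and $B$ is a symmetric matrix indexed by two rows or by two columns. This includes the inverse of $B$.

*Proof.* Parts (a) and (b) follow from the definition. For a product, use one gate for each term $B_{ij}C_{jk}$ and one for each sum over $j$. The rest of (c) is immediate.

For (d) we follow Csanky [8]. Compute $B^0,\dots,B^n$ by repeated doubling. Their traces determine the eigenvalues of $B$, and hence the coefficients of a polynomial of degree less than $n$ that agrees with $\psi$ on these eigenvalues. The corresponding combination of powers is $\psi(B)$. □

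Consider now the primal-dual Newton step with target $\mu^+$. Put $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, $D=(XS^{-1})^{1/2}$ and $r=(XS)^{-1/2}(\mu^+e-Xs)$. The step is $d_x=Dp$, $d_s=D^{-1}(r-p)$, where
$$p=\Pi r,\qquad \Pi=I-DA^T(AD^2A^T)^{-1}AD. \tag{1}$$
Ratio tests, searches for the boundary of a neighborhood, and minimizations of the usual potential functions all depend only on the multiset of tuples $(x_j,s_j,(d_x)_j,(d_s)_j)$. So Proposition 1 covers the whole iteration. It also covers the leverage scores $1-\Pi_{jj}$ and computations with the entire matrix $\Pi$. An implementation may order the rows for a Cholesky factorization, since only the map that it computes matters.

We call an iterative method *symmetric* if, for every $K\ge1$, its first $K$ iterations and the computation of its estimate can be expressed as a symmetric circuit of size $Kn^{O(1)}$ and depth $K(\log n)^{O(1)}$. The predictor-corrector algorithm of [19] is symmetric. It yields $L$-bit estimates in depth $O(\sqrt n\,L\log n)$.

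## 3. Two linear programs on a layered network

Fix integers $M=2^\nu\ge4$, $w\ge1$, $\ell\ge2$ and $n$ with
$$n\ge40Mw\ell, \tag{2}$$
and put $\rho=1-2/M$.

A *network* has $\ell$ layers of $w$ nodes each. For every $t<\ell$ and every nonzero $z\in\mathbb F_2^\nu$, it contains a perfect matching directed from layer $t$ to layer $t+1$, whose arcs carry the label $z$. Parallel arcs are allowed. We write $z_f$ for the label of arc $f$.

We describe the matrix through problem $(D)$, so that its rows are variables and its columns are inequalities. There is a variable $y_0$. For each arc $f$ there are four variables $y_{f,\sigma,a}$, with $\sigma=\pm1$ and $a=1,2$, and we put
$$\lambda_f=\sum_{\sigma,a}\sigma\,y_{f,\sigma,a}.$$
The purpose of the four copies is to let an even permutation reverse the sign of $\lambda_f$.

For a node $g$ and $\xi\in\mathbb F_2^\nu$, define the linear forms
$$I_g(\xi)=\sum_{f\text{ enters }g}(-1)^{z_f\cdot\xi}\lambda_f,\qquad O_g(\xi)=\sum_{f\text{ leaves }g}(-1)^{z_f\cdot\xi}\lambda_f .$$
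The two end layers need a separate rule. Let
$$\delta(\xi)=\sum_{z\ne0}(-1)^{z\cdot\xi},$$
which equals $M-1$ at $\xi=0$ and $-1$ elsewhere. In layer 1 we set $I_g(\xi)=\delta(\xi)y_0$. In layer $\ell$ we set $O_g(\xi)=\delta(\xi+\theta)y_0$, where $\theta\in\mathbb F_2^\nu$ is a parameter.

The inequalities, for $\tau=\pm1$, are
$$\tau I_g(\xi)-\rho\,O_g(\xi)\le1\qquad\text{(column }(g,\xi,\tau)\text{)}, \tag{3}$$
$$\tau y_{f,\sigma,a}\le1\qquad\text{(column }(f,\sigma,a,\tau)\text{)}, \tag{4}$$
together with $n_0$ copies of
$$(1+\rho)y_0\le1. \tag{5}$$
We choose $n_0$ to make the total number of columns $n$. There are at most $10Mw\ell$ columns in (3) and (4), so $n_0\ge3n/4$ by (2).

Let $A$ be the matrix obtained with parameter $0$. From now on fix some $\theta\ne0$, and let $A'$ be the matrix obtained with that parameter. Both have $m=1+4(M-1)w(\ell-1)$ rows, and both have full row rank because of (4) and (5). The entries of $MA$ and $MA'$ are integers of absolute value at most $M^2$.

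Informally, a node takes the Hadamard transform of its incoming values, takes absolute values, and transforms back. A constant input becomes the spike $\delta$, much like the extremal vector in [19, Section 3]. A spike passes through the absolute value almost unchanged.

**Proposition 2.** We have $\mathrm{val}(A)=n_0$ and $\mathrm{val}(A')\le(1-\rho^\ell)n_0$. If $\ell=ML/8$ with $L\ge1$, then no number is an $L$-bit estimate for both $A$ and $A'$.

*Proof.* The objective $b^Ty$ is the sum of the left sides of all the inequalities. Those of (4) cancel. So do those of (3), since $\sum_\xi O_g(\xi)=0$. Thus
$$b^Ty=n_0y_0/\lambda^*,\qquad\text{where }\lambda^*=\frac1{1+\rho}=\frac1{(M-1)(1-\rho)} .$$
By (5), both optimal values are at most $n_0$.

For $A$, take $y_0=\lambda^*$ and $y_{f,\sigma,a}=\sigma\lambda^*/4$. Then $I_g=O_g=\lambda^*\delta$ at every node. The two expressions for $\lambda^*$ show that $|I_g(\xi)|-\rho O_g(\xi)=1$ for all $\xi$. This point is feasible and has value $n_0$.

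For $A'$, consider a feasible point with $y_0\ge0$. For $1\le t<\ell$, let $\bar\lambda_t$ be the average of $\lambda_f$ over the arcs leaving layer $t$. Put $\bar\lambda_0=y_0$ and $\bar\lambda_\ell=-y_0/(M-1)\le0$. Averaging (3) over layer $t$, with $\xi=0$ and $\tau=1$, gives
$$(M-1)(\bar\lambda_{t-1}-\rho\bar\lambda_t)\le1\qquad(1\le t\le\ell).$$
Equivalently, $\lambda^*-\bar\lambda_{t-1}\ge\rho(\lambda^*-\bar\lambda_t)$. Hence $\lambda^*-y_0\ge\rho^\ell\lambda^*$, which proves the bound on $\mathrm{val}(A')$.

Finally, $\rho\ge2^{-4/M}$ because $M\ge4$. If $\ell=ML/8$, the two values therefore differ by at least $\frac34\,2^{-L/2}n>2^{-L}n$. □

Although their values differ, the two matrices look alike locally. To express this, let $G$ be the additive group of all assignments $u$ of a pair
$$u_g=(\alpha_g,\beta_g)\in\mathbb F_2\times\mathbb F_2^\nu$$
to each node $g$. Say that $g$ *owns* the columns $(g,\xi,\tau)$, and also the four rows and eight columns indexed by each arc leaving $g$. The element $u$ permutes these as follows:

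* column $(g,\xi,\tau)$ goes to $(g,\ \xi+\beta_g,\ (-1)^{\alpha_g}\tau)$;
* in the rows and columns of an arc $f$ leaving $g$, the index $\sigma$ is multiplied by $(-1)^{z_f\cdot\beta_g}$.

Row 0 and the columns (5) have no owner and are fixed. This defines an action of $G$. Both the row permutation and the column permutation are even, since each block that moves contributes $M$, two or four transpositions.

For an arc $f$ from $g$ to $g'$, define the linear form over $\mathbb F_2$
$$\phi_f(u)=\alpha_{g'}+z_f\cdot(\beta_g+\beta_{g'}). \tag{6}$$
Let $u^\circ$ equal $(0,0)$ on the layers $t\le\ell/2$ and $(0,\theta)$ on the others.

**Proposition 3.** Suppose that $u=u^\circ$ on the first and last layers. If $i$ is a row of an arc $f$ from $g$ to $g'$, and $j$ is a column $(g',\xi,\tau)$, then
$$A'_{ui,uj}=(-1)^{\phi_f(u)}A_{ij}.$$
For every other pair $(i,j)$, we have $A'_{ui,uj}=A_{ij}$.

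*Proof.* In both matrices, row $(f,\sigma,a)$ has the entry $\tau\sigma(-1)^{z_f\cdot\xi}$ in column $(g',\xi,\tau)$. The action multiplies this by $(-1)^{\phi_f(u)}$. The entry of the same row in column $(g,\xi,\tau)$ is $-\rho\sigma(-1)^{z_f\cdot\xi}$, and here the two changes of sign cancel. The columns (4) move with their rows, and zero entries go to zero entries.

In row 0, the columns of type (3) in layer 1 and the columns (5) do not move. In layer $\ell$, the entry of $A'$ at the image of $(g,\xi,\tau)$ is $-\rho\,\delta(\xi+\theta+\theta)=-\rho\,\delta(\xi)$, as required. □

No $u$ with these end values makes all the forms (6) vanish, because the optimal values differ. We show next that this inconsistency takes many steps to discover.

## 4. Probabilistic analysis of the two programs

Our goal in this section is the following result.

**Theorem 1.** Let $k\ge5$ be an integer, let $M,\ell\le2^k$, let $w=2^{60}k^{24}M$, and assume (2). Choose the matchings of the network independently and uniformly. With probability at least $1-2^{-3k^2}$, every symmetric circuit of size at most $2^k$ and depth at most $\ell/(32k^2)$ has the same output on $A$ and $A'$.

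The proof takes four lemmas. Put
$$\kappa=4k,\qquad h=8k^2 .$$
For a set $F$ of arcs, let $\phi_F=\sum_{f\in F}\phi_f$. The nodes of $F$ are the endpoints of its arcs, and connectedness ignores directions. The *boundary* $\partial F$ is the set of nodes whose variables occur in $\phi_F$. By (6), a node lies outside $\partial F$ exactly when an even number of arcs of $F$ enter it and the labels of all arcs of $F$ at that node sum to zero. The boundary of $F$ is the disjoint union of the boundaries of its components. Call $F$ *small* if it is connected and has at most $h$ nodes.

Randomness enters only through the first lemma, whose proof is a counting argument given in the appendix.

**Lemma 1.** With probability at least $1-2^{-3k^2}$, every connected set of arcs with at most $2\kappa h$ nodes and at most $\kappa$ boundary nodes is small.

Fix a network with this property. For a set $Q$ of nodes, let $\mathcal L(Q)$ consist of the forms $\phi_F$ for which $F$ has at most $\kappa h$ nodes and $\partial F\subseteq Q$.

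**Lemma 2.** If $|Q|\le\kappa$, then $\mathcal L(Q)$ is a linear space. Each of its members is a sum of forms $\phi_F$ with $F$ small and $\partial F\subseteq Q$.

*Proof.* The second statement follows by applying Lemma 1 to components.

For the first, let $F$ and $F'$ define two members. Their sum is the form of the symmetric difference $F\triangle F'$, which has at most $2\kappa h$ nodes and has its boundary in $Q$. By Lemma 1, all its components are small. Components with empty boundary have form zero and may be discarded. At most $\kappa$ components remain, so together they have at most $\kappa h$ nodes. □

Now fix a symmetric circuit of size at most $2^k$ and depth $T\le\ell/(4h)$. We may assume $T\ge1$, since otherwise the output is constant. For $0\le t\le T$, let $Z_t$ be the set of nodes in the first $th+1$ and the last $th+1$ layers.

Given a set $P$ of nodes, call $u\in G$ *$t$-admissible for $P$* if $u=u^\circ$ on $Z_t$ and
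$$\phi_F(u)=0\quad\text{for every small }F\text{ with }\partial F\subseteq P\cup Z_t. \tag{7}$$
One may think of $Z_t$ as the part of the network that a computation of depth $t$ has understood, and of $P$ as the part that one gate is examining. Admissibility for $P$ implies admissibility for each subset of $P$.

**Lemma 3.** (a) The assignment $u^\circ$ is $T$-admissible for the empty set.

(b) Let $1\le t\le T$, $P\subseteq Q$ and $|Q|\le\kappa$. If $u$ is $t$-admissible for $P$, then some $u'$ that agrees with $u$ on $P$ is $(t-1)$-admissible for $Q$.

*Proof.* (a) The two parts of $Z_T$ are at distance $\ell-2Th-1\ge h$, so a small set $F$ meets at most one of them. If $\partial F\subseteq Z_T$, then $u^\circ$ agrees on $\partial F$ with a constant assignment $(0,\beta)$. Such an assignment makes every form (6) vanish. Since $\phi_F$ depends only on the variables at $\partial F$, we get $\phi_F(u^\circ)=0$.

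(b) Put $Q_0=Q\cap(P\cup Z_t)$. We change $u$ only on $Q\setminus Q_0$, and require that all forms in $\mathcal L(Q)$ vanish at the result $u'$.

This is a linear system in the variables at $Q\setminus Q_0$. It is solvable provided that every combination of its equations in which the unknowns cancel already holds at $u$. By Lemma 2, such a combination is a member of $\mathcal L(Q)$. It involves only nodes of $Q_0$, so it belongs to $\mathcal L(Q_0)$. By Lemma 2 again, it is a sum of forms of small sets with boundaries in $Q_0\subseteq P\cup Z_t$. These vanish at $u$ by (7). Thus $u'$ exists, and it agrees with $u$ on $P\cup Z_t$.

Let $F$ be small with $\partial F\subseteq Q\cup Z_{t-1}$. If $\partial F\subseteq P\cup Z_t$, then $\phi_F(u')=\phi_F(u)=0$. Otherwise $F$ has a node outside $Z_t$. Being connected with at most $h$ nodes, it then misses $Z_{t-1}$. Hence $\partial F\subseteq Q$, so $\phi_F\in\mathcal L(Q)$ and again $\phi_F(u')=0$. □

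We next show that each gate is tied to only a few nodes. We use the following case of [11, Theorem 5.2A].

> Let $d\ge10$ and $1\le k\le d/4$. If a subgroup of the alternating group on $d$ points has index less than $\binom dk$, then there is a set of fewer than $k$ points such that the subgroup contains every even permutation fixing each of them.

The even row permutations that fix a gate $v$ form a subgroup whose index is at most the size of the circuit. Since $m\ge w\ge4k$, we have $2^k<(m/k)^k\le\binom mk$, so the cited theorem applies. It applies to the columns in the same way.

Let $P(v)$ be the set of owners of the resulting rows and columns. As $G$ acts by even permutations,
$$|P(v)|\le2k,\qquad\text{and}\qquad uv=v\ \text{ whenever }u\text{ vanishes on }P(v). \tag{8}$$
Because $G$ is abelian, a set satisfying (8) for $v$ does so for every gate in the $G$-orbit of $v$. We may therefore take $P(v)$ constant on $G$-orbits. For an input gate $(i,j)$ we take the owners of $i$ and $j$, and for the output gate we take the empty set.

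**Lemma 4.** Let $v$ be a gate of depth at most $t\le T$, and let $u$ be $t$-admissible for $P(v)$. Then the value of $v$ on $A$ equals the value of $uv$ on $A'$.

*Proof.* For an input gate, apply Proposition 3. In the one case where a sign could change, both ends of the arc $f$ belong to $P(v)$, and (7) with $F=\{f\}$ gives $\phi_f(u)=0$. Any other gate without predecessors is a constant, and the claim is clear.

For the remaining gates we use induction on $t$. Let $H$ be the subgroup of elements of $G$ that vanish on $P(v)$. By (8), it permutes the predecessors of $v$. Let $\mathcal O$ be one of its orbits on these predecessors, and let $P'$ be the common set $P(v')$ for $v'\in\mathcal O$.

Since $|P(v)\cup P'|\le\kappa$, Lemma 3(b) gives an element $u'$ that agrees with $u$ on $P(v)$ and is $(t-1)$-admissible for $P'$. By induction, the multiset of values of $\mathcal O$ on $A$ equals the multiset of values of $u'\mathcal O$ on $A'$. But $u'-u\in H$, so $u'\mathcal O=u\mathcal O$.

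As $\mathcal O$ varies, the sets $u\mathcal O$ partition the predecessors of $uv$. Thus $v$ on $A$ and $uv$ on $A'$ receive the same multiset, and they apply the same function to it. □

Apply Lemma 4 to the output gate with $u=u^\circ$, which is allowed by Lemma 3(a). The output gate is fixed by $u^\circ$, so Theorem 1 follows.

It remains to choose the parameters. Given positive integers $n\ge32$, $N$ and $L$, put $k=\lceil\log_2(nN)\rceil$. Let $M$ be the largest power of two with
$$5\cdot2^{60}k^{24}M^3L\le n.$$
If $L$ is at most a sufficiently small constant times $n/k^{24}$, then $M\ge16$. Take $\ell=ML/8$ and $w=2^{60}k^{24}M$. Then (2) holds and $M,\ell\le n\le2^k$.

By Proposition 2, a circuit that returns $L$-bit estimates has different outputs on $A$ and $A'$. If it is symmetric and has size at most $N$, then for a network supplied by Theorem 1 its depth exceeds
$$\frac{\ell}{32k^2}=\frac{ML}{256k^2}.$$
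Since $M=\Omega\big((n/L)^{1/3}k^{-8}\big)$, we have proved our main result.

**Theorem 2.** There is an absolute constant $\gamma>0$ with the following property. Let $n\ge32$, $N$ and $L$ be positive integers, let $k=\lceil\log_2(nN)\rceil$, and suppose $L\le\gamma n/k^{24}$. Then there are two matrices of the same shape, with $n$ columns, full row rank and rational entries of $O(\log n)$ bits, such that every symmetric circuit of size at most $N$ that returns an $L$-bit estimate for both has depth at least
$$\gamma\,n^{1/3}L^{2/3}/k^{10}.$$

In particular, halving the gap takes depth $n^{1/3-o(1)}$ even with $2^{n^{o(1)}}$ gates. For an iterative method, take $N$ to be a polynomial bound on the size of its circuits for at most $n$ iterations. This gives the following consequence.

**Corollary.** Fix $\eta>0$. For large $n$ and $1\le L\le n^{1-\eta}$, every symmetric iterative method, as defined in Section 2, needs $n^{1/3}L^{2/3}/(\log n)^{O(1)}$ iterations in the worst case to produce an $L$-bit estimate. Hence no such method has a worst-case bound of $O(n^{1/4}L)$ iterations for dividing the gap by $2^L$.

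## 5. Projection methods

Most interior-point methods keep only vectors from one iteration to the next. For these we can reach the exponent $1/2$ with an explicit network.

A *projection method* works in rounds. In each round it chooses any finite number of pairs $(D,r)$, with $D$ a positive diagonal matrix. For each pair, column $j$ receives the numbers $p_j$ and $\Pi_{jj}$ defined by (1). The *history* of a column is the list of all numbers that it has received. We require that $D_{jj}$ and $r_j$ be determined by the history of $j$ and the multiset of all histories, through a rule that does not depend on $j$. The number of pairs and the final output are functions of that multiset.

There is no restriction on signs, step lengths or neighborhoods, and no limit on the number of systems solved in parallel. The predictor-corrector algorithm is a projection method with two rounds per iteration.

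Take $w=1$, so that the nodes are $1,\dots,\ell$ and consecutive nodes are joined by $M-1$ arcs. Let $B_g$ be the set of columns $(g,\xi,\tau)$. Call the arcs from $g$ to $g+1$ *link $g$*, and let $C_g$ be the set of their columns of type (4). Say that link $g$ is *flat* if the history is constant on each of $B_g$, $C_g$ and $B_{g+1}$. Initially all links are flat.

Let $A''$ be the matrix with entries $A''_{ij}=A'_{u^\circ i,u^\circ j}$, and put $g_0=\lfloor\ell/2\rfloor$. A projection method has the same output on $A''$ as on $A'$. By Proposition 3, $A''$ is obtained from $A$ by negating, for certain arcs of link $g_0$, the entries of their four rows in $B_{g_0+1}$.

**Lemma 5.** (a) If links $g-1$, $g$ and $g+1$ are flat before a round on $A$, then link $g$ is flat after it.

(b) If the histories on $A$ and $A''$ agree before a round and link $g_0$ is flat, then they agree after it.

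*Proof.* Let $f$ belong to a flat link $g$, and let $R_f$ be the orthogonal projection onto the span of its four rows of $AD$. Both $D$ and $r$ are constant on each of $B_g$, $C_g$ and $B_{g+1}$.

On either node block, the rows of a leaving arc with label $z$ are multiples of $(-1)^{z\cdot\xi}$, and those of an entering arc are multiples of $\tau(-1)^{z\cdot\xi}$. These functions are orthogonal to each other and to the constants. Row 0 uses only functions of the entering type on $B_1$, and only functions of the leaving type on $B_\ell$. Each column (4) meets just one row, and these columns come in opposite pairs.

It follows that the rows of $f$ are orthogonal to $r$ and to all other rows of $AD$. Thus $R_f$ is an orthogonal summand of $I-\Pi$, and $R_fr=0$.

The diagonal of $R_f$ is constant on $B_g$, because the columns of the four-row submatrix agree there up to sign. The same holds on $B_{g+1}$. The Gram matrix of the four rows has the form $c_1I+c_2\,\varepsilon\varepsilon^T$, where $\varepsilon$ is the vector of their signs $\sigma$, and $c_1,c_2>0$ depend only on the link. Its inverse has constant diagonal. Hence $(R_f)_{jj}$ takes a single value on the eight columns of $f$, and this value is the same for all arcs of the link.

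Under the hypothesis of (a), every row meeting $B_g\cup C_g\cup B_{g+1}$ belongs to a flat link. On these columns, therefore,
$$p_j=r_j\qquad\text{and}\qquad \Pi_{jj}=1-\sum_f(R_f)_{jj},$$
where the sum runs over the arcs of the three links. Both quantities are constant on each of the three sets, which proves (a).

For (b), the same orthogonality relations hold in $A''$. For an altered arc, $R_f$ is replaced by $\Sigma R_f\Sigma$, where $\Sigma$ is a diagonal matrix of signs. This has the same diagonal and still annihilates $r$. All other rows are unchanged, so $p$ and the diagonal of $\Pi$ are unchanged. □

By part (a), links $t+1,\dots,\ell-1-t$ are flat after $t$ rounds. By part (b), the histories on $A$ and $A''$ therefore agree through round $g_0$. More than $\ell/2$ rounds are needed to distinguish the two matrices.

Given $L\le n/1280$, let $M$ be the largest power of two with $5M^2L\le n$, and take $\ell=ML/8$. Then $M\ge16$, condition (2) holds, and
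$$\frac\ell2>\frac{\sqrt{nL}}{32\sqrt5}>\frac{\sqrt{nL}}{72}.$$
Proposition 2 now gives our last result.

**Theorem 3.** For all integers $n$ and $L$ with $1\le L\le n/1280$, there are two explicit matrices with $n$ columns such that every projection method that returns an $L$-bit estimate for both uses more than $\sqrt{nL}/72$ rounds. In particular, for fixed $L$, the $O(\sqrt n)$ bound of the predictor-corrector algorithm is optimal among projection methods up to a constant factor.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," SIAM Journal on Applied Algebra and Geometry 2 (2018), 140-178.

2. X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," Proceedings of STOC, 2022.

3. M. Anderson and A. Dawar, "On symmetric circuits and fixed-point logics," Theory of Computing Systems 60 (2017), 521-551.

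4. M. Anderson, A. Dawar and B. Holm, "Solving linear programs without breaking abstractions," Journal of the ACM 62 (2015), article 48.

5. E. Ben-Sasson and A. Wigderson, "Short proofs are narrow: resolution made simple," Journal of the ACM 48 (2001), 149-169.

6. C. Berkholz and J. Nordström, "Near-optimal lower bounds on quantifier depth and Weisfeiler-Leman refinement steps," Proceedings of LICS, 2016.

7. J.-Y. Cai, M. Fürer and N. Immerman, "An optimal lower bound on the number of variables for graph identification," Combinatorica 12 (1992), 389-410.

8. L. Csanky, "Fast parallel matrix inversion algorithms," SIAM Journal on Computing 5 (1976), 618-623.

9. A. Dawar and G. Wilsenach, "Symmetric arithmetic circuits," Proceedings of ICALP, 2020.

10. A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds," Mathematical Programming 113 (2008), 1-14.

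11. J.D. Dixon and B. Mortimer, Permutation Groups, Springer-Verlag, New York, 1996.

12. D. Dobkin, R.J. Lipton and S. Reiss, "Linear programming is log-space hard for P," Information Processing Letters 8 (1979), 96-97.

13. T. Feder, N. Megiddo and S.A. Plotkin, "A sublinear parallel algorithm for stable matching," Theoretical Computer Science 233 (2000), 297-308.

14. M. Fürer, "Weisfeiler-Lehman refinement requires at least a linear number of iterations," Proceedings of ICALP, 2001.

15. D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," Theoretical Computer Science 259 (2001), 613-622.

16. S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403, 2026.

17. Y.T. Lee and A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033, 2019.

18. S. Mehrotra, "On the implementation of a primal-dual interior point method," SIAM Journal on Optimization 2 (1992), 575-601.

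19. S. Mizuno, M.J. Todd and Y. Ye, "Anticipated behavior of path-following algorithms for linear programming," Technical Report 878, School of Operations Research and Industrial Engineering, Cornell University, 1989.

20. K. Mulmuley, "Lower bounds in a parallel model without bit operations," SIAM Journal on Computing 28 (1999), 1460-1509.

21. M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," Annals of Operations Research 62 (1996), 233-252.

22. A. Vladu, "Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices," arXiv:2504.20619, 2025.

## Appendix

We use the parameters of Theorem 1, with $\kappa=4k$ and $h=8k^2$.

**Lemma 1.** With probability at least $1-2^{-3k^2}$, every connected set of arcs with at most $2\kappa h$ nodes and at most $\kappa$ boundary nodes is small.

*Proof.* Put $V_0=2\kappa h=64k^3$, so that $w=(8V_0^2)^4M$. Suppose that $F$ is connected, has $V$ nodes and $E$ arcs, and satisfies $h<V\le V_0$ and $|\partial F|\le\kappa$.

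We first show that a node of $F$ outside the boundary has degree at least three in $F$. It cannot have degree one, since labels are nonzero. If it had degree two, its two arcs would both enter or both leave, because the number entering is even. They would then have different labels, which cannot sum to zero.

Thus $2E\ge3(V-\kappa)$. Since $V>h\ge9\kappa$, we obtain
$$E\ge\tfrac43V,\qquad E-V\ge E/4. \tag{9}$$

Number the nodes of $F$ so that the boundary lies among the first $\kappa$, and number its arcs. Then $F$ is determined by three pieces of data.

1. *The numbers of the tail and head of each arc.* There are at most $V^{2E}$ choices.

2. *The labels.* At each of the last $V-\kappa$ nodes the incident labels sum to zero. These equations are independent, because any proper subset of the rows of the incidence matrix of a connected loopless multigraph is independent over $\mathbb F_2$. There are therefore at most $M^{E-V+\kappa}$ choices.

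3. *The places of the nodes in the network.* By connectedness, the layer of the first node determines all the other layers. There are at most $\ell w^V$ choices.

A description of $E$ distinct arcs prescribes $E$ values of the random matchings, at most $V$ of them in any one matching. It is realized with probability at most $(w-V)^{-E}\le(2/w)^E$. By (9), the expected number of such sets $F$ with given $V$ and $E$ is at most
$$\ell M^\kappa(2V^2)^E(M/w)^{E-V}\le\ell M^\kappa\Big(2V_0^2\,(M/w)^{1/4}\Big)^E=\ell M^\kappa4^{-E}.$$
Summing over $h<V\le E$ bounds the probability of failure by
$$\ell M^\kappa\sum_{E>h}E\,4^{-E}\le\ell M^\kappa2^{-h}\le2^{k+4k^2-8k^2}\le2^{-3k^2}.\qquad\square$$
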